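# A Short Derivation of the Average Code Length Bounds for ANS Variants

Claude

*Autonomous unpublished manuscript*

**Abstract.** For i.i.d. sources, Yamamoto and Iwata bounded the average code lengths of four variants of Asymmetric Numeral Systems (ANS): ABS, rANS, stream rANS, and tANS in the steady state. This paper gives a shorter proof of their bounds, together with decodability. In ABS and rANS with an unbounded integer state, encoding a symbol of model probability $q$ multiplies *the state plus a suitable constant* by at most $1/q$. Hence no error terms have to be summed, and the resulting bounds hold for every data sequence with smaller constants. Stream rANS and tANS are handled by a known telescoping inequality. For stationary tANS, it shows that a loss which Yamamoto and Iwata bound by one bit is never positive.

***Index terms—*** ANS, distortionless data compression, average code length, redundancy

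## 1 Introduction

An arithmetic coder represents the data it has read by an interval. The ANS of Duda [2][3] use a single integer $x$ instead, and they encode a data sequence $s^T=s_1s_2\cdots s_T$ from its last symbol to its first. A symbol of model probability $q$ changes $x$ to an integer near $x/q$. To evaluate the code length, one must control the rounding errors of these $T$ steps.

Duda [3, Section 2.2] observed that the errors have a bounded total effect because $x$ grows exponentially. Yamamoto and Iwata [1] obtained explicit bounds in this way. They bound the logarithmic error of each step by a multiple of $1/x$, prove a geometric lower bound on $x$, and sum the resulting series. The closest work to ours is that of Steiner, De Vita, and Bezati [4, Proposition 2.1]. They unroll the recursion for $x$ before taking logarithms, and then sum the expected errors as a geometric series, with unspecified constants. For states of finite size, Townsend [5] and Kosolobov [6] use telescoping arguments.

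In this paper, we show that neither a growth estimate nor a series is needed. The rounding error disappears when $x$ is replaced by $x+c$ for a suitable constant $c$. Shifting an affine recursion to its fixed point is a standard device, and for one repeated symbol the ABS recursion is the iterated ceiling map studied by Odlyzko and Wilf [7]. Our observation is that one shift works for all symbols at once.

We treat ABS (asymmetric binary systems) in Section 2, rANS (range ANS) in Sections 3 and 4, and tANS (tabled ANS) in Section 5. The new argument is in Sections 2.2 and 3.2. The remaining parts condense known arguments, so that the proof is self-contained.

We use the setting of [1]. The source is i.i.d. with distribution $p$ on a finite alphabet $\mathcal S$, $|\mathcal S|\ge2$, and the decoder knows $T\ge1$ and the parameters of the code. We write $\lg=\log_2$ and count an integer $x$ as $\lg x$ bits. The average code length $L$ is the expected length per source symbol. For ABS the model distribution is $q=p$. Otherwise $q(s)=N_s/N$, where the $N_s$ are positive integers with sum $N$, and we put $M=\max_sN_s$. For $q(s^T)=\prod_tq(s_t)$, the entropy $H(p)$ and the relative entropy $D(p\|q)$ satisfy

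$$\frac1T\,\mathrm E\Big[\lg\frac1{q(s^T)}\Big]=H(p)+D(p\|q).\tag{1}$$

Paper [1] has no numbered theorem. Its main result consists of decodability and the bounds [1, Eqs. (19), (36), (45), (56), (59)]. Each section below recovers the corresponding bounds from the following statement.

**Theorem.** *The four codes defined below are decoded correctly, and they satisfy the following.*

*(i) For ABS with $0<p_1=p(1)<1$ and initial state $1$,*
$$L<H(p)+\frac1T\lg\Big(1+\frac1{p_1}\Big).$$
*If $p_1<1/2$, then $L\to H(p)$ as $T\to\infty$.*

*(ii) For rANS with any integer initial state $A\ge1$,*
$$L<H(p)+D(p\|q)+\frac1T\lg(A+M).$$
*If $A>M$, then $L\to H(p)+D(p\|q)$ as $T\to\infty$.*

*(iii) For stream rANS with $N=2^R$, $r_a$-bit states, $r_b$-bit stack words, $r_a-r_b>R$, and initial state $2^{r_a-r_b}$,*
$$L<H(p)+D(p\|q)+\lg\big(1+2^{-(r_a-r_b-R)}\big)+\frac{r_a-r_b}T.$$

*(iv) For tANS with $N=2^R$, any table, and a state $X$ having any stationary distribution, the steady-state length $L$ and the real-valued length $L^*$ defined in (14) satisfy*
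$$L\le L^*\le H(p)+D(p\|q)+\lg\frac{\mathrm E[X]}N.$$

Parts (i) and (ii) rest on one implication. Let $c$ be a real constant, and let $x_{t-1}=C(s_t,x_t)$ for $t=T,\dots,1$. Then

$$q(s)\big(C(s,x)+c\big)\le x+c\ \text{ for all }s,x\quad\Longrightarrow\quad q(s^T)(x_0+c)\le x_T+c.\tag{2}$$

Indeed, the hypothesis says that $q(s_{t+1})\cdots q(s_T)(x_t+c)$ does not increase as $t$ goes from $T$ down to $0$. For the same reason, (2) holds with both inequalities reversed.

## 2 ABS

Let $\mathcal S=\{0,1\}$, $p_1=p(1)\in(0,1)$, and $p_0=1-p_1$. The state is a positive integer of unrestricted size.

### 2.1 Encoding and decoding procedures of ABS [3]

**A. Encoding function.**
$$C(0,x)=\Big\lceil\frac{x+1}{p_0}\Big\rceil-1,\qquad C(1,x)=\Big\lfloor\frac x{p_1}\Big\rfloor.$$

**B. Decoding function.** Given $x'$, let $s=\lceil(x'+1)p_1\rceil-\lceil x'p_1\rceil$. Then $D(x')=(0,\,x'-\lceil x'p_1\rceil)$ if $s=0$, and $D(x')=(1,\lceil x'p_1\rceil)$ if $s=1$.

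**C. Encoding algorithm.** Start from $x_T=1$, compute $x_{t-1}=C(s_t,x_t)$ for $t=T,\dots,1$, and output $x_0$.

**D. Decoding algorithm.** Compute $(s_t,x_t)=D(x_{t-1})$ for $t=1,\dots,T$.

By the definitions of floor and ceiling, $x'=C(s,x)$ satisfies

$$p_0x'<x+1\le p_0(x'+1)\qquad\text{if }s=0,\tag{3}$$
$$p_1x'\le x<p_1(x'+1)\qquad\text{if }s=1.\tag{4}$$

In each line the two outer terms differ by less than 1. If $s=1$, their ceilings are therefore $x$ and $x+1$, so $D(x')=(1,x)$. If $s=0$, their floors are $x$ and $x+1$. Since $\lceil np_1\rceil=n-\lfloor np_0\rfloor$ for every integer $n$, both ceilings in B then equal $x'-x$, so $D(x')=(0,x)$.

### 2.2 Average code length of ABS

Take $c=1/p_1$, so that $1+p_0c=c$. The left inequalities of (3) and (4) give, respectively,

$$p_0(x'+c)<x+1+p_0c=x+c,\qquad p_1(x'+c)\le x+c.$$

Hence, by (2), every data sequence satisfies

$$p(s^T)\,x_0<1+\frac1{p_1}.\tag{5}$$

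Taking logarithms and using (1), we obtain the bound in (i).

For the limit, take $c=-p_1/p_0$. The right inequalities of (3) and (4) give, respectively,

$$p_0(x'+c)\ge x>x+c,\qquad p_1(x'+c)>x-p_1+p_1c=x+c.$$

The reversed form of (2) yields $p(s^T)x_0>1-p_1/p_0$. This constant is positive when $p_1<1/2$, and then $L\to H(p)$.

The bound [1, Eq. (19)] assumes $p_1<1/2$ and reads

$$L<H(p)+\frac{\lg e}T\,\frac\eta{\eta-1},\qquad\eta=\min\Big\{\frac1{p_0},\frac1{2p_1}\Big\}.$$

It follows from (i), because $\lg(1+1/p_1)\le(\lg e)/p_1$ and $1<\eta\le1/p_0$ implies $1/p_1\le\eta/(\eta-1)$. For $p_1=0.01$, the coefficient of $1/T$ falls from about $144.3$ to about $6.7$.

**Remark 1.** For $p_1>1/2$, paper [1] uses the same code with the symbols 0 and 1 interchanged. Our proof applies after the same interchange.

## 3 rANS

We now allow any finite alphabet, still with a state of unrestricted size. Fix a total order $\prec$ on $\mathcal S$ and let $d_s=\sum_{i\prec s}N_i$. The intervals $[d_s,d_s+N_s)$ partition $[0,N)$.

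### 3.1 Encoding and decoding procedures of rANS [3]

**A. Encoding function.** Write $x=mN_s+j$ with $0\le j<N_s$, and set

$$C(s,x)=mN+d_s+j.\tag{6}$$

**B. Decoding function.** Write $x'=mN+i$ with $0\le i<N$. Find the symbol $s$ with $d_s\le i<d_s+N_s$, and set $D(x')=(s,\,mN_s+i-d_s)$.

**C, D. Encoding and decoding algorithms.** These are as in Section 2.1, with $x_T=A\ge1$.

Division of (6) by $N$ gives the quotient $m$ and the remainder $d_s+j\in[d_s,d_s+N_s)$. Hence $D(C(s,x))=(s,x)$.

### 3.2 Average code length of rANS

For $x'=C(s,x)$, (6) gives

$$q(s)x'-x=q(s)d_s-(1-q(s))j.$$

Since $0\le d_s\le N-N_s$ and $0\le j<N_s$, both $q(s)d_s$ and $(1-q(s))j$ lie in $[0,(1-q(s))N_s]$. Therefore

$$|q(s)x'-x|\le(1-q(s))N_s\le(1-q(s))M.\tag{7}$$

This is the hypothesis of (2) for $c=M$, and the reversed hypothesis for $c=-M$. Hence every data sequence satisfies

$$A-M<q(s^T)\,x_0<A+M.\tag{8}$$

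Taking logarithms and using (1), we obtain the bound in (ii), and also the limit when $A>M$.

The bound [1, Eq. (36)] assumes $\eta=N/M-N/A>1$, which forces $A>M$. It reads

$$L<H(p)+D(p\|q)+\frac1T\Big(\lg A+\frac{N\lg e}A\,\frac\eta{\eta-1}\Big).$$

It follows from (ii), because $\lg(A+M)\le\lg A+(M/A)\lg e$, $M<N$, and $\eta/(\eta-1)>1$. The upper bound in (ii) needs no condition on $\eta$, so it also covers the usual initial state $A=1$.

**Remark 2.** The same proof applies to any encoding function with $|q(s)C(s,x)-x|\le\Delta$, on taking $c=\pm\Delta/(1-\max_sq(s))$. This includes the symbol allocations of discrepancy at most $\Delta$ considered in [4], where $x$ is the number of occurrences of $s$ before position $C(s,x)$.

## 4 rANS with finite digit arithmetic

Stream rANS keeps the state bounded by moving its low digits to a stack. Let $N=2^R$, and let $r_a,r_b$ be positive integers with $r_a-r_b>R$. Put $B=2^{r_b}$ and $K=2^{r_a-r_b-R}$. The state is kept in the range

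$$KN\le x_t<BKN,\tag{9}$$

that is, $2^{r_a-r_b}\le x_t<2^{r_a}$.

### 4.1 Encoding and decoding procedures of stream rANS [3][5]

**A, B. Encoding and decoding functions.** We use $C$ and $D$ of Section 3.1.

**C. Encoding algorithm.** Start from $x_T=KN$ and an empty stack. For $t=T,\dots,1$, do the following.

1. Set $y\leftarrow x_t$. While $y\ge BKN_{s_t}$, push $y\bmod B$ and set $y\leftarrow\lfloor y/B\rfloor$.
2. Let $y_{t-1}$ be the final value of $y$, and let $k_t$ be the number of bits just pushed. Set $x_{t-1}=C(s_t,y_{t-1})$.

The codeword consists of $x_0$ and the stack.

**D. Decoding algorithm.** For $t=1,\dots,T$, set $(s_t,y)\leftarrow D(x_{t-1})$. While $y<KN$, pop a word $u$ and set $y\leftarrow By+u$. The final value of $y$ is $x_t$.

Suppose that $x_t$ satisfies (9). The encoder's loop starts at a value at least $KN_{s_t}$ and divides only values at least $BKN_{s_t}$. Thus

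$$KN_{s_t}\le y_{t-1}<BKN_{s_t}.\tag{10}$$

By (6), $\lfloor x_{t-1}/N\rfloor=\lfloor y_{t-1}/N_{s_t}\rfloor\in[K,BK)$, so $x_{t-1}$ also satisfies (9).

The decoder recovers $(s_t,y_{t-1})$ and undoes the pushes in reverse order. Every value produced by a push is at most $x_t/B<KN$, whereas $x_t\ge KN$. Hence the decoder's loop stops exactly at $x_t$.

### 4.2 Average code length of stream rANS

Since $y_{t-1}=\lfloor x_t/2^{k_t}\rfloor$, we have

$$k_t\le\lg x_t-\lg y_{t-1}.\tag{11}$$

Summing over $t$, as in [5], bounds the length of the codeword:

$$\lg x_0+\sum_{t=1}^Tk_t\le\lg x_T+\sum_{t=1}^T\lg\frac{x_{t-1}}{y_{t-1}}.\tag{12}$$

Paper [1] takes the right side of (12) as the code length. We bound that side, which covers both conventions. By (7) and (10),

$$q(s_t)\,x_{t-1}<y_{t-1}+N_{s_t}\le\Big(1+\frac1K\Big)y_{t-1}.$$

The right side of (12) is therefore less than

$$r_a-r_b+\lg\frac1{q(s^T)}+T\lg\Big(1+\frac1K\Big).$$

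Together with (1), this proves (iii). The bound [1, Eq. (45)] is obtained by replacing $\lg(1+1/K)$ with the larger number $(\lg e)/K$.

## 5 tANS

Let $N=2^R$, $\mathcal X=\{N,\dots,2N-1\}$, and $\mathcal Y_s=\{N_s,\dots,2N_s-1\}$.

### 5.1 Encoding and decoding procedures of tANS [3]

**A, B. Encoding and decoding functions.** The table $\tilde C$ is any bijection from $\{(s,y):s\in\mathcal S,\ y\in\mathcal Y_s\}$ onto $\mathcal X$, and $\tilde D$ is its inverse.

**C. Encoding algorithm.** Choose $x_T\in\mathcal X$. For $t=T,\dots,1$, compute

$$k_t=\Big\lfloor\lg\frac{x_t}{N_{s_t}}\Big\rfloor,\qquad y_{t-1}=\Big\lfloor\frac{x_t}{2^{k_t}}\Big\rfloor,\qquad x_{t-1}=\tilde C(s_t,y_{t-1}),\tag{13}$$

and let $b_t$ consist of the $k_t$ lowest bits of $x_t$. The codeword is $x_0b_1\cdots b_T$.

**D. Decoding algorithm.** For $t=1,\dots,T$, compute $(s_t,y_{t-1})=\tilde D(x_{t-1})$ and $k_t=R-\lfloor\lg y_{t-1}\rfloor$. Read the next $k_t$ bits as $b_t$, and set $x_t=2^{k_t}y_{t-1}+b_t$.

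The choice of $k_t$ in (13) gives $N_{s_t}\le x_t/2^{k_t}<2N_{s_t}$, so $y_{t-1}\in\mathcal Y_{s_t}$ and the encoder is well defined. The number $x_t$ has $R+1$ binary digits, and $y_{t-1}$ consists of the first $R+1-k_t$ of them. Hence the decoder finds the correct $k_t$ and restores $x_t$.

### 5.2 Average code length of tANS

As in [1], we evaluate the steady state. Let $Q$ be a stationary distribution of the encoder's state, and let $X\sim Q$ and $S\sim p$ be independent. Applying (13) to $(S,X)$ produces $k$, $Y$, and $X'=\tilde C(S,Y)$, where $X'\sim Q$ by stationarity. The two lengths studied in [1] are

$$L=\mathrm E[k],\qquad L^*=\sum_{s\in\mathcal S}\sum_{y\in\mathcal Y_s}Q(\tilde C(s,y))\lg\frac{\tilde C(s,y)}y=\mathrm E\Big[\lg\frac{X'}Y\Big].\tag{14}$$

The last equality holds because $\tilde C$ is a bijection.

Inequality (11) holds here too, and $\mathrm E[\lg X]=\mathrm E[\lg X']$. Hence $L\le L^*$, which is the stationary form of Kosolobov's inequality [6, Eq. (8)]. Next, $Y\ge N_S=q(S)N$ and Jensen's inequality give

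$$L^*\le\mathrm E\Big[\lg\frac1{q(S)}\Big]+\mathrm E\Big[\lg\frac{X'}N\Big]\le H(p)+D(p\|q)+\lg\frac{\mathrm E[X]}N.$$

This proves (iv) and completes the proof of the Theorem.

The resulting bound on $L$ is [1, Eq. (56)]. The remaining bound [1, Eq. (59)] is

$$L-L^*\le\sum_{s:\,p(s)>0}p(s)\lg\frac{\mathrm E[Y\mid S=s]}{N_s}.$$

It follows at once, since its left side is at most zero and its right side is at least zero.

**Remark 3.** Part (iv) concerns arbitrary tables. Sharper bounds for well-chosen tables are given in [6][8] and in the papers quoted at the end of [1, Section 5.2]. We neither use nor reprove them.

## 6 Conclusions

We have derived the code length bounds of [1] from two elementary inequalities. The shift inequality (2) treats ABS and rANS without a growth estimate or a series of errors, and it gives the bounds (5) and (8) for individual sequences. The known inequality (11) reduces stream rANS to the one-step estimate (7), and it gives $L\le L^*$ for tANS in the steady state.
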